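\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\FK}{\mathcal{F}_K}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\za}{z_{\mathrm{app}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Sp}{span}

\title{Optimal Rates for Hard Affine SDP Shape Constraints in RKHSs}
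\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aubin-Frankowski and Szab\'o enforce semidefinite shape constraints at all points of a compact subset of $\R^d$ by means of $M$ second-order cone constraints, at a cost of $O(M^{-1/d})$ in the objective. We give an adaptive scheme which keeps the hard guarantee and, for strongly convex and strictly feasible problems, has certified error $O(M^{-1-2\nu/d})$, where $\nu$ is the smoothness of the feature map. The scheme does not need to know $\nu$ and makes no sum-of-squares assumption. For the Gaussian kernel it reaches accuracy $\eps$ with $O(\log^{d+2}(1/\eps))$ constraints. For regularized learning with the usual radial kernels, the covering that verifies feasibility obeys the same power bound as the number of constraints. The exponent is optimal for Mat\'ern kernels, whereas tightening by balls cannot beat $M^{-1/d}$ however the balls are chosen. For every kernel with a H\"older feature map, the number of constraints is optimal up to a factor $\log^2(1/\eps)$.
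\end{abstract}

\noindent\textbf{Keywords:} vector-valued reproducing kernel Hilbert space, shape constraints, semi-infinite programming, inscribed ellipsoids, information gain

\section{Introduction}

Non-negativity, monotonicity and convexity of a model $f$ can all be written as matrix inequalities
\begin{equation}\label{eq:intro}
0\preccurlyeq \mathbf D f(x)+\diag(b)\qquad\forall x\in\Kc,
\end{equation}
where $\mathbf D$ is a matrix of differential operators, $b$ is a bias and $\Kc\subset\R^d$ is compact. We consider models in a vector-valued reproducing kernel Hilbert space (vRKHS) $\FK$. A solver accepts only finitely many constraints. We ask how many are needed to obtain a nearly optimal model that satisfies \eqref{eq:intro} \emph{everywhere}.

\citet{AS22} answer by \emph{tightening}. They cover $\Kc$ by $M$ balls with centers $\tilde x_m$ and impose the second-order cone (SOC) constraints
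\begin{equation}\label{eq:ball}
\eta_m\|f\|_K\,\Id\preccurlyeq \mathbf D f(\tilde x_m)+\diag(b),\qquad m\in[M],
\end{equation}
where $\eta_m$ is the radius of the $m$th ball in feature space. These imply \eqref{eq:intro} (their Theorem 3). For a Lipschitz feature map the optimal value increases by $O(M^{-1/d})$ (their Proposition 7). Their adaptive version, the soap bubble algorithm, is shown to converge weakly for one scalar constraint, without a rate (their Theorem 9).

Kernel sums of squares \citep{Rudi24,Muzellec22,AR23} exploit smoothness. They give rates of the form $M^{-r/d}$ when the slack in \eqref{eq:intro} at the optimum is a sum of squares of functions of smoothness $r$. Error bounds for piecewise linear approximations are given by \citet{Grammont24}. For fixed smoothness, all these exponents vanish as $d$ grows. \emph{Exchange methods} \citep{BF76} instead add a nearly most violated constraint at each step. For strongly convex objectives they converge at the rate $O(1/M)$ \citep{OC25}, a bound that does not use smoothness. The two gains are known to combine for the greedy approximation or interpolation of a given function \citep{SX22,Wenzel23,LS24,Haasdonk26}. Those analyses rest on orthogonal projections and do not treat inequality constraints.

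Our \textbf{contributions} are the following; see also Table~\ref{tab}.
\begin{enumerate}
\item We give an adaptive scheme whose estimates satisfy any finite family of constraints \eqref{eq:intro} exactly and come with a certificate of optimality. Its number of steps is bounded by a log-determinant of the kernel (Theorem~\ref{thm:main}). The error after $M$ steps is $O(M^{-1-2\nu/d})$ for a feature map of smoothness $\nu$ (Corollary~\ref{cor:rates}). In the Lipschitz case, $M^{-1/d}$ thus becomes $M^{-1-2/d}$.
\item For radial kernels we show that feasibility can be verified on a covering whose size obeys the same power bound (Theorem~\ref{thm:cover}).
\item We prove that the exponent is optimal and that \eqref{eq:ball} cannot attain it (Theorem~\ref{thm:lower}). Up to logarithms, the scheme is optimal for each individual kernel with a H\"older feature map (Theorem~\ref{thm:every}).
\end{enumerate}

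\begin{table}[h]
\centering\small
\begin{tabular}{lll}
\toprule
Method & Error with $M$ constraints & Main requirement\\
\midrule
Ball tightening & $M^{-1/d}$ & Lipschitz features, free bias\\
Kernel sums of squares & $M^{-r/d}$ & slack is a sum of $r$-smooth squares\\
Exchange method & $M^{-1}$ & strong convexity, strict feasibility\\
This paper & $M^{-1-2\nu/d}$ (optimal) & the same, and $\nu$-smooth features\\
\bottomrule
\end{tabular}
\caption{Rates for the objective value.}\label{tab}
\end{table}

The idea is to replace the fixed buffers $\eta_m\|f\|_K$ by the widths of one ellipsoid centered at the model, and to optimize the ellipsoid together with the model. This adapts the method of inscribed ellipsoids of \citet{TKE88} to infinite dimension, with a Gaussian relative entropy in place of the volume. The pairing of that entropy with SOC constraints also appears in confidence-weighted learning \citep{CDP08}.

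\medskip\noindent\textbf{Structure of the paper.} Section~\ref{sec:problem} states the problem. Section~\ref{sec:constraints} measures the size of the constraint family and explains how to verify it. Section~\ref{sec:objective} studies the program solved at each step. Section~\ref{sec:algorithm} contains the algorithm and its rates, and Section~\ref{sec:lower} the lower bounds. All proofs are in Appendix~\ref{sec:proofs}.

\medskip\noindent\textbf{Notation.} We write $[n]=\{1,\dots,n\}$, $\Id$ for an identity matrix or operator, and $a\otimes a$ for the operator $\ip{a}{\cdot}a$. Cubes have sides parallel to the axes. The constants $c,C>0$, and those in $O(\cdot)$, may depend on the problem, including $d$. They never depend on $\eps$, $M$ or the iteration.

\section{Problem Formulation}\label{sec:problem}

We use the setting of \citet{AS22}. The set $\mathcal X\subseteq\R^d$ lies in the closure of its interior, and $K\in\mathcal C^{s,s}(\mathcal X\times\mathcal X,\R^{Q\times Q})$ is a matrix-valued kernel with vRKHS $\FK$. A differential operator $D$ is linear, has constant coefficients and order at most $s$, and maps $\R^Q$-valued functions to real-valued ones. By their Lemma 1 and its proof, there is a continuous \emph{feature map} $x\mapsto DK(\cdot,x)\in\FK$ with $Df(x)=\ip{f}{DK(\cdot,x)}_K$.

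For $i\in[I]$, let $\Kc_i\subseteq\mathcal X$ be compact and let $\mathbf D_i=[D^i_{p,p'}]$ be a symmetric $P_i\times P_i$ matrix of differential operators. Fix $f_{0,i}\in\FK$, $\Gamma_i\in\R^{P_i\times B}$ and $b_{0,i}\in\R^{P_i}$. For $z=(f,b)\in\Z:=\FK\times\R^B$ put
\[
G_i(z,x)=\mathbf D_i(f-f_{0,i})(x)+\diag(\Gamma_ib-b_{0,i}).
\]
The problem is
\begin{equation}\label{eq:P}
\bar v=\min\{\Lc(z): G_i(z,x)\succcurlyeq0\ \ \forall x\in\Kc_i,\ \forall i\in[I]\}.\tag{$\mathcal P$}
\end{equation}
We give $\Z$ the Hilbert norm $\|z\|^2=\mu_f\|f\|_K^2+\mu_b\|b\|_2^2$, where $\mu_f,\mu_b>0$, and make two standing assumptions.
\begin{itemize}
\item[(A1)] $\Lc:\Z\to\R\cup\{\infty\}$ is lower semicontinuous and $\Lc-\frac12\|\cdot\|^2$ is convex.
\item[(A2)] We are given $\hat z$ with $\Lc(\hat z)<\infty$, and $\rho>0$, such that $G_i(\hat z,x)\succcurlyeq\rho\,\Id$ for all $i$ and $x\in\Kc_i$.
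\end{itemize}
Then \eqref{eq:P} has a unique solution $\bar z=(\bar f,\bar b)$. Set
\[
\Delta_0=\Lc(\hat z)-\min_\Z\Lc,\qquad \Lambda=\Delta_0/\rho.
\]
We assume $\Delta_0>0$, since otherwise $\bar z=\hat z$.

\medskip\noindent\textbf{Remarks:}
\begin{itemize}
\item The main example is regularized learning from samples $x_1,\dots,x_N$,
\begin{equation}\label{eq:erm}
\Lc(f,b)=L\big(b,(D^0_nf(x_n))_{n\in[N]}\big)+\tfrac{\mu_f}{2}\|f\|_K^2 .
\end{equation}
The loss $L$ may be non-smooth and may take the value $\infty$. Section~\ref{sec:algorithm} explains how to allow $\mu_b=0$ or $\mu_f=0$.
\item The a priori bound of \citet{AS22} requires a vector $\beta$ with $\Gamma_i\beta>0$ for all $i$, and that $\Lc(\bar f,\cdot)$ be finite. This implies (A2): take any $f$ with $\Lc(f,\cdot)$ finite and a large multiple of $\beta$. Assumption (A2) also covers problems without a bias.
\end{itemize}

\section{Constraints}\label{sec:constraints}

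\subsection{Anchors and Their Information Gain}

An \emph{anchor} is a triple $t=(i,x,u)$ with $i\in[I]$, $x\in\Kc_i$ and $u$ a unit vector of $\R^{P_i}$. It defines the affine function
\[
g_t(z)=u^\top G_i(z,x)u=\ip{a_t}{z}+g_t(0),\qquad a_t=(\phi_t/\mu_f,\ \gamma_t/\mu_b),
\]
where $\phi_t=\sum_{p,p'}u_pu_{p'}D^i_{p,p'}K(\cdot,x)$ and $\gamma_t=\Gamma_i^\top(u_p^2)_p$. A point $z$ is feasible if and only if $g_t(z)\ge0$ for all $t$. The numbers $\kappa=\sup_t\|a_t\|$, $\kappa_f=\sup_t\|\phi_t\|_K$ and $\kappa_b=\sup_t\|\gamma_t\|_2$ are finite. A finite set $\Ac$ of anchors gives a relaxation of \eqref{eq:P}, with value
\[
v(\Ac)=\min\{\Lc(z):g_t(z)\ge0\ \ \forall t\in\Ac\}\le\bar v .
\]

We measure the constraint family by
\[
\Hc(\tau)=\sup_{n\ge1}\ \sup_{t_1,\dots,t_n}\ \log\det\Big(\Id+\frac{\tau}{n}\big[\ip{\phi_{t_j}}{\phi_{t_l}}_K\big]_{j,l\in[n]}\Big),\qquad\tau\ge0 .
\]
This is a normalized form of the maximal information gain of \citet{Srinivas10}. Let $\Hc_\mu$ be the same quantity built from $\ip{a_{t_j}}{a_{t_l}}$. Both functions are non-decreasing, and $\Hc(r\tau)\le r\Hc(\tau)$ for $r\ge1$. For $X,Y\succcurlyeq0$ one has $\log\det(\Id+X)\le\tr X$ and $\det(\Id+X+Y)\le\det(\Id+X)\det(\Id+Y)$. Hence
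\begin{equation}\label{eq:Hmu}
\Hc_\mu(\tau)\le\kappa^2\tau,\qquad
\Hc_\mu(\tau)\le\Hc(\tau/\mu_f)+B\log(1+\tau\kappa_b^2/\mu_b).
\end{equation}

We consider two regularity conditions, for $\nu>0$.
\begin{itemize}
\item[(S$_\nu$)] For each $i$, each entry $D$ of $\mathbf D_i$ and each cube $T$ of side $h\le1$, there is a polynomial $\pi_T:\R^d\to\FK$ with $\|DK(\cdot,x)-\pi_T(x)\|_K\le Ch^\nu$ on $T\cap\Kc_i$. Its degree is bounded independently of $T$.
\item[(R$_\nu$)] $\mathcal X=\R^d$ and $K(x,y)=k(x-y)W$, where $W\succcurlyeq0$ and $k(x)=\int_0^\infty e^{-\|x\|_2^2/\ell^2}\,d\varpi(\ell)$. Here $\varpi$ is a finite measure on $(0,\infty)$ with $\varpi((0,\ell])\le C\ell^{2(\nu+s)}$.
\end{itemize}
A Lipschitz feature map satisfies (S$_1$). The Mat\'ern kernel of smoothness $\nu_0>s$ has $d\varpi\propto\ell^{2\nu_0-1}e^{-c\ell^2}d\ell$, so it satisfies (R$_\nu$) with $\nu=\nu_0-s$. The Gaussian and Cauchy kernels satisfy (R$_\nu$) for every $\nu$.

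\begin{lemma}[Size of the information gain]\label{lem:H}
Condition (R$_\nu$) implies (S$_\nu$), and (S$_\nu$) implies $\Hc(\tau)\le C\tau^{d/(d+2\nu)}$. If $K$ is a Gaussian kernel times a matrix $W\succcurlyeq0$, then $\Hc(\tau)\le C\log^{d+1}(2+\tau)$.
\end{lemma}

Estimates of this kind are familiar from kernel bandits \citep{Srinivas10,Vakili21}.

\subsection{Verification by Covering}\label{sec:check}

In our scheme coverings serve only to test one given point $z$, through the following routine.

\medskip\noindent\textbf{Check$(z,\theta)$}, for $\theta>0$: either return an anchor $t$ with $g_t(z)<0$, or \emph{accept}. Acceptance is allowed only if $g_t(z)\ge-\theta$ for all $t$.

\medskip Any violated anchor may be returned. To implement the routine, cover each $\Kc_i$ by cubes $T$ carrying symmetric matrix polynomials $p_T$ such that
\begin{equation}\label{eq:model}
\|G_i(z,x)-p_T(x)\|_{\mathrm{op}}\le\theta/2\qquad\forall x\in T\cap\Kc_i .
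\end{equation}
If $u^\top p_T(x)u<-\theta/2$ for some $T$, some $x\in T\cap\Kc_i$ and some unit vector $u$, return $(i,x,u)$. Otherwise accept. Both answers are valid by \eqref{eq:model}.

Such a covering always exists with constant $p_T$, by uniform continuity. This is the construction behind \eqref{eq:ball}, and each cube then costs one eigenvalue computation. If the degrees are bounded and $\Kc_i$ is semialgebraic (a box, say), each cube gives a polynomial system of bounded size. It can be decided, and a solution found, in a number of arithmetic operations independent of $\theta$ \citep[Chapter 13]{BPR06}.

An accepted point is made exactly feasible by moving it towards $\hat z$. By (A2) and convexity,
\begin{equation}\label{eq:repair}
z^+:=\frac{\rho z+\theta\hat z}{\rho+\theta}\ \text{ is feasible for \eqref{eq:P}},\qquad \Lc(z^+)\le\Lc(z)+\Lambda\theta .
\end{equation}

\section{Objective Function}\label{sec:objective}

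A \emph{shape} is a positive definite self-adjoint operator $\Sigma$ on $\Z$ such that $\Sigma-\Id$ has finite rank. Put
\[
\Psi(\Sigma)=\tr(\Sigma-\Id)-\log\det\Sigma\ \ge0 .
\]
For finite sets $\Ac,\Nc$ of anchors and $\sigma>0$, consider the program
\begin{equation}\label{eq:bubble}
\begin{aligned}
V_\sigma(\Ac,\Nc)=\min_{z,\Sigma}\quad&\Lc(z)+\tfrac{\sigma^2}{2}\Psi(\Sigma)\\
\text{s.t.}\quad&g_t(z)\ge0\quad(t\in\Ac),\qquad
g_t(z)\ge\sigma\|\Sigma^{1/2}a_t\|\quad(t\in\Nc).
\end{aligned}
\end{equation}
The constraints indexed by $\Nc$ say that a whole ellipsoid around $z$ satisfies $g_t\ge0$. The penalty is the price of deforming the ball of radius $\sigma$ into that ellipsoid. Note that $V_\sigma(\Ac,\emptyset)=v(\Ac)$.

\begin{proposition}[Existence, certificate]\label{prop:cert}
Let $m=\#\Nc$ and $U=\Sp\{a_t:t\in\Nc\}$. Program \eqref{eq:bubble} has a unique solution $(z,\Sigma)$ with $\Sigma=\Id$ on $U^\perp$. There are $\lambda_t\ge0$, $t\in\Ac\cup\Nc$, such that $z$ minimizes $\Lc-\sum_t\lambda_tg_t$ over $\Z$, and
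\[
\Lc(z)-v(\Ac\cup\Nc)\le\sigma^2\sqrt{2m\Psi(\Sigma)},\qquad
\rho\sum_t\lambda_t\le\Delta_0+m\sigma^2 .
\]
If $\Lc$ has the form \eqref{eq:erm} and $z=(f,b)$, then
\begin{equation}\label{eq:rep}
f-\mu_f^{-1}\sum_t\lambda_t\phi_t\in\Sp\{D^0_nK(\cdot,x_n):n\in[N]\}.
\end{equation}
\end{proposition}

We call this pair \emph{the} solution. For \eqref{eq:erm} it is found by a finite convex program in $b$, the coefficients of $f$ and the restriction of $\Sigma^{1/2}$ to $U$. That program has $m$ SOC constraints and a log-determinant of order at most $m$.

\begin{proposition}[A priori bound]\label{prop:upper}
For every $\delta\in(0,\rho]$ and $n\ge\#\Nc$,
\[
V_\sigma(\Ac,\Nc)\le\bar v+\Lambda\delta+\tfrac{\sigma^2}{2}\,\Hc_\mu(n\sigma^2/\delta^2).
\]
\end{proposition}

The key fact is that each violated anchor raises the value by a fixed amount, however small the violation.

\begin{proposition}[Progress]\label{prop:progress}
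Let $(z,\Sigma)$ be the solution of \eqref{eq:bubble}, and let $t$ be an anchor with $g_t(z)<0$. Then
\[
V_\sigma(\Ac,\Nc\cup\{t\})\ge V_\sigma(\Ac,\Nc)+\sigma^2\log(9/8).
\]
\end{proposition}

\noindent\emph{Proof idea.} The new ellipsoid misses the old center. So the two ellipsoids differ either in shape or in position. In both cases their convex hull contains an ellipsoid whose log-volume exceeds the average by a constant. Strong convexity of $\Lc$ pays exactly for the increase of the trace.

\section{Adaptive Algorithm}\label{sec:algorithm}

The algorithm maintains a feasible point $\za$, a set $\Ac$ of anchors, the gap $\Delta=\Lc(\za)-v(\Ac)$ and a budget $n$.

\medskip\noindent\textbf{Algorithm 1.} Start with $\za=\hat z$, $\Ac=\emptyset$, $\Delta=\Delta_0$ and $n=1$. While $\Delta>0$, perform the following \emph{round}.
\begin{enumerate}
\item Set $\sigma^2=9\Delta/n$, $\theta=\Delta/(500\Lambda)$ and $\Nc=\emptyset$.
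\item Repeat this \emph{step} at most $n$ times. Compute the solution $(z,\Sigma)$ of \eqref{eq:bubble} and call Check$(z,\theta)$.
\begin{itemize}
\item If an anchor is returned, add it to $\Nc$.
\item If $z$ is accepted, form $z^+$ by \eqref{eq:repair}, replace $\za$ by $z^+$ if $\Lc(z^+)<\Lc(\za)$, and go to 3.
\end{itemize}
\item Set $\Ac\leftarrow\Ac\cup\Nc$ and $\Delta'=\Lc(\za)-v(\Ac)$. If $\Delta'>\Delta/2$, double $n$. Set $\Delta\leftarrow\Delta'$.
\end{enumerate}

Let $M(\eps)$ be the number of steps performed until $\Delta\le\eps$. It bounds the number of calls to Check and the number of constraints in each program solved up to then.

\begin{theorem}[Convergence rate of Algorithm 1]\label{thm:main}
Assume (A1) and (A2). At all times $\za$ satisfies every constraint of \eqref{eq:P}, and
\[
\tfrac12\|\za-\bar z\|^2\le\Lc(\za)-\bar v\le\Delta .
\]
Let $0<\eps<\Delta_0$ and $J=\lceil\log_2(\Delta_0/\eps)\rceil$. Whatever valid answers Check gives,
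\begin{equation}\label{eq:main}
M(\eps)\le4\sum_{j=0}^{J-1}\Big[1+2250\,\Hc_\mu\Big(\frac{(1500\Lambda)^2}{2^j\eps}\Big)\Big].
\end{equation}
\end{theorem}

\noindent\emph{Proof idea.} Once the budget exceeds a multiple of the information gain, Propositions~\ref{prop:upper} and~\ref{prop:progress} force an acceptance within the round. Proposition~\ref{prop:cert} then shows that the gap is halved.

\begin{corollary}[Explicit rates]\label{cor:rates}
Assume (A1) and (A2).
\begin{enumerate}
\item For every kernel, $M(\eps)\le4J+C\kappa^2\Lambda^2/\eps$ with an absolute constant $C$.
\item Under (S$_\nu$), $M(\eps)=O(\eps^{-d/(d+2\nu)})$. Thus after $M$ steps
\[
\Lc(\za)-\bar v=O\big(M^{-1-2\nu/d}\big),\qquad\|\za-\bar z\|=O\big(M^{-1/2-\nu/d}\big).
\]
\item For the Gaussian kernel, $M(\eps)=O(\log^{d+2}(1/\eps))$.
\end{enumerate}
\end{corollary}

In \eqref{eq:ball}, $M$ counts both the constraints and the covering sets. For a full comparison we also bound the latter.

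\begin{theorem}[Size of the covering]\label{thm:cover}
Consider a call to Check made by Algorithm 1 while $\Delta>\eps$.
\begin{enumerate}
\item Under (S$_\nu$), \eqref{eq:model} can be achieved with $O(\eps^{-d/\nu})$ cubes.
\item Suppose that (R$_\nu$) holds, that $\Lc$ has the form \eqref{eq:erm}, and that the $f_{0,i}$ are $\mathcal C^\infty$. Then an explicit dyadic subdivision achieves \eqref{eq:model} with $O(\eps^{-d/(d+2\nu)})$ cubes.
\end{enumerate}
In both cases the degrees of the $p_T$ are bounded independently of $\eps$.
\end{theorem}

\noindent\textbf{Remarks:}
\begin{itemize}
\item Weaker convexity: Suppose that (A1) holds only with $\mu_b=0$, that $\Lc$ is bounded below, and that \eqref{eq:P} has a solution. For $\eps\le1$, run the algorithm on $\Lc+\frac\eps2\|b\|_2^2$ until $\Delta\le\eps$. The error in $\Lc$ is at most $\eps(1+\|\bar b\|_2^2/2)$, and $\Delta_0$ is bounded uniformly in $\eps$. By \eqref{eq:Hmu}, the bias contributes $O(\log^2(1/\eps))$ to \eqref{eq:main}. So the bounds on $M(\eps)$ in parts 2 and 3 of Corollary~\ref{cor:rates} are unchanged. If also $\mu_f=0$, adding $\frac\eps2\|f\|_K^2$ as well gives $O(\eps^{-2d/(d+2\nu)})$ steps under (S$_\nu$).
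\item Scope: The output is a certified feasible point. Unlike \eqref{eq:ball}, the scheme does not produce an inner approximation that serves all objectives, and it needs convexity of $\Lc$. As in \citet{AS22}, the convex programs are taken to be solved exactly. The numerical constants have not been optimized.
\end{itemize}

\section{Lower Bounds}\label{sec:lower}

The first result concerns a single fixed problem. Let $K$ be the scalar Mat\'ern kernel of smoothness $\nu>0$, normalized so that $\FK$ is the Sobolev space $H^{\nu+d/2}(\R^d)$. Consider
\begin{equation}\label{eq:example}
\min\ \tfrac12\|f\|_K^2+\tfrac12(b+1)^2\quad\text{s.t.}\quad f(x)-f_0(x)+b\ge0\quad\forall x\in[0,1]^d .
\end{equation}

\begin{theorem}[Optimality of the exponent]\label{thm:lower}
For all $d\ge1$ and $\nu>0$, there are $f_0\in\FK\cap\mathcal C^\infty$ and $c>0$ such that the following hold for every $M\ge1$.
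\begin{enumerate}
\item Let $y_1,\dots,y_M\in\R^d$. Let $f$ be a linear combination of $f_0$, the functions $K(\cdot,y_m)$, and those of their derivatives that lie in $\FK$. If $(f,b)$ is feasible for \eqref{eq:example}, then $\Lc(f,b)-\bar v\ge cM^{-1-2\nu/d}$.
\item Cover $[0,1]^d$ by any $M$ balls $\mathbb B_m$ with centers $\tilde x_m$, and let $\eta_m=\sup_{x\in\mathbb B_m}\|K(\cdot,x)-K(\cdot,\tilde x_m)\|_K$. If $\eta_m\|f-f_0\|_K\le(f-f_0)(\tilde x_m)+b$ for all $m$, then $\Lc(f,b)-\bar v\ge cM^{-1/d}$.
\end{enumerate}
\end{theorem}

Start Algorithm 1 on \eqref{eq:example} from $\hat z=(0,\hat b)$ with $\hat b$ large. By \eqref{eq:rep}, its estimates have the form in part 1, so Corollary~\ref{cor:rates} attains that bound. Part 2 applies to every iterate of the soap bubble algorithm with ball coverings.

The second result shows that $\Hc$ is the right quantity for each kernel. Fix $K$, the $\mathbf D_i$ and the $\Kc_i$, with $\kappa_f>0$. Let $\mathcal D$ be the convex hull of $0$ and all the $\phi_t$. For $f_0\in\mathcal D$ consider
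\begin{equation}\label{eq:family}
\min\ \tfrac12\|f\|_K^2+\tfrac12b^2+|b|\quad\text{s.t.}\quad\mathbf D_i(f-f_0)(x)+b\,\Id\succcurlyeq0\quad\forall x\in\Kc_i,\ \forall i\in[I].
\end{equation}
All these problems satisfy (A1) and (A2), with $\mu_f=\mu_b=\rho=1$ and $\hat z=(0,1+\kappa_f^2)$.

\begin{theorem}[Near-optimality for each kernel]\label{thm:every}
Assume that the maps $x\mapsto D^i_{p,p'}K(\cdot,x)$ are H\"older continuous on $\Kc_i$, and let $0<\eps<1/2$. On every problem \eqref{eq:family}, Algorithm 1 has $M(\eps)\le C\,\Hc(1/\eps)\log(1/\eps)$. Conversely, for some $f_0\in\mathcal D$, every anchor set with $v(\Ac)\ge\bar v-\eps$ satisfies
\[
\#\Ac\ge\frac{c\,\Hc(1/\eps)}{\log(1/\eps)}-1 .
\]
The constants do not depend on $f_0$ or $\eps$.
\end{theorem}

\section{Conclusions}

For strongly convex, strictly feasible problems, hard affine SDP shape constraints can be imposed with error $O(M^{-1-2\nu/d})$ using $M$ scalar constraints, and this exponent cannot be improved. More generally, the information gain of the constraint features determines, up to logarithmic factors, how many constraints are needed to certify a given accuracy. We have not tested the scheme numerically, and we leave open the logarithmic gap in Theorem~\ref{thm:every}.

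\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Auxiliary Lemmas}

The first lemma is a variant of the volume argument of \citet{TKE88} that also keeps track of the trace.

\begin{lemma}[Merging two ellipsoids]\label{lem:merge}
Let $\Sigma_0,\Sigma_1$ be shapes and $w\in\Z$. Suppose that $2\ip{a_0}{w}\ge\|\Sigma_1^{1/2}a_0\|$ for some $a_0\ne0$. Then there is a shape $\Sigma_*$ such that
\begin{equation}\label{eq:merge}
\Psi(\Sigma_*)\le\tfrac12\Psi(\Sigma_0)+\tfrac12\Psi(\Sigma_1)+\|w\|^2-\log(9/8),
\end{equation}
and, for all $a\in\Z$ and $y\in\R$,
\begin{equation}\label{eq:hull}
y-\ip aw\ge\|\Sigma_0^{1/2}a\|\ \text{ and }\ y+\ip aw\ge\|\Sigma_1^{1/2}a\|
\quad\Longrightarrow\quad y\ge\|\Sigma_*^{1/2}a\|.
\end{equation}
\end{lemma}

\begin{proof}
Take a finite-dimensional subspace containing $w$, $a_0$ and the ranges of $\Sigma_0-\Id$ and $\Sigma_1-\Id$. All operators below equal $\Id$ on its orthogonal complement, and traces and determinants are taken on the subspace. By simultaneous diagonalization, $\Sigma_0=RR^\top$ and $\Sigma_1=RE^2R^\top$, where $R$ is invertible and $E=\diag(r_j)$ with all $r_j>0$. Put $\bar\Sigma=RER^\top$. Then $\log\det\bar\Sigma$ is the mean of $\log\det\Sigma_0$ and $\log\det\Sigma_1$, and
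\begin{equation}\label{eq:means}
\bar\Sigma\preccurlyeq R\Big(\frac{\Id+E}{2}\Big)^2R^\top\preccurlyeq\frac{\Sigma_0+\Sigma_1}{2}.
\end{equation}
Note that $\|\Sigma_0^{1/2}a\|=\|R^\top a\|$ and $\|\Sigma_1^{1/2}a\|=\|ER^\top a\|$.

\emph{Case 1: some $r_j\le1/2$.} Let $\Sigma_*$ be the middle term of \eqref{eq:means}. Adding the two hypotheses of \eqref{eq:hull} and using the triangle inequality gives its conclusion. Moreover
\[
\frac{\det\Sigma_*}{\det\bar\Sigma}=\prod_j\frac{(1+r_j)^2}{4r_j}\ge\frac98,
\]
because every factor is at least $1$, and a factor with $r_j\le1/2$ is at least $9/8$. With \eqref{eq:means}, this gives \eqref{eq:merge}.

\emph{Case 2: all $r_j>1/2$.} Let $\Sigma_*=\bar\Sigma+w\otimes w$. The hypotheses of \eqref{eq:hull} give $y\ge0$. Multiplying them gives
\[
y^2-\ip aw^2\ge\|R^\top a\|\,\|ER^\top a\|\ge\ip{a}{\bar\Sigma a},
\]
which is the conclusion. In this case $\bar\Sigma\preccurlyeq2\Sigma_1$, so by the Cauchy--Schwarz inequality
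\[
\frac{\det\Sigma_*}{\det\bar\Sigma}=1+\ip{w}{\bar\Sigma^{-1}w}
\ge1+\frac{\ip{a_0}{w}^2}{\ip{a_0}{\bar\Sigma a_0}}\ge1+\frac18 .
\]
Since $\tr\Sigma_*=\tr\bar\Sigma+\|w\|^2$, \eqref{eq:merge} again follows from \eqref{eq:means}.
\end{proof}

Fix an integer $q>d+2\nu$, and points of $[0,1]^d$ that are unisolvent for polynomials of degree less than $q$. For a cube $T$, let $\Pi_T$ be interpolation at the corresponding points of $T$.

\begin{lemma}[Interpolation of radial kernels]\label{lem:radial}
Assume (R$_\nu$). For $|\alpha|\le2s$, $y\in\R^d$ and a cube $T$ of side $h$,
\[
\sup_T\big|(\Id-\Pi_T)\,\partial^\alpha k(\cdot-y)\big|\le Ch^{2\nu}\big(1+\dist(y,T)/h\big)^{2\nu-q}.
\]
\end{lemma}

\begin{proof}
Let $d\varpi'=\max(1,\ell^{-2s})\,d\varpi$. Summing over dyadic intervals shows that $\varpi'$ is finite and that $\varpi'((0,\ell])\le C\ell^{2\nu}$ for all $\ell>0$. As $q>2\nu$, a second dyadic sum gives
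\[
F(r):=\int\min\{1,(r/\ell)^q\}\,d\varpi'(\ell)\le Cr^{2\nu}\qquad(r>0).
\]
The operators $\Pi_T$ are uniformly bounded for the supremum norm. With Taylor's formula, this yields
\[
\sup_T|\varphi-\Pi_T\varphi|\le C\min\Big\{\sup_T|\varphi|,\ h^q\max_{|\beta|=q}\sup_T|\partial^\beta\varphi|\Big\}.
\]
Also $|\partial^\beta e^{-\|x\|_2^2/\ell^2}|\le C_\beta\,\ell^{-|\beta|}e^{-\|x\|_2^2/(2\ell^2)}$, so $k$ may be differentiated $2s$ times under the integral. With $r=\dist(y,T)$, the quantity to be bounded is therefore at most
\[
C\int\min\{1,(h/\ell)^q\}\,e^{-r^2/(2\ell^2)}\,d\varpi'(\ell).
\]
If $r\le h$, this is at most $CF(h)$. If $r>h$, it is at most $C(h/r)^qF(r)$, because $\xi^qe^{-\xi^2/2}\le C\min\{1,\xi^q\}$ for $\xi=r/\ell$.
\end{proof}

\subsection{Proofs of the Results}

\subsubsection{Proof of Lemma~\ref{lem:H}}

Assume (R$_\nu$), and let $\pi_T$ interpolate $x\mapsto DK(\cdot,x)$ at the nodes of $\Pi_T$. For $x\in T$ we have $DK(\cdot,x)-\pi_T(x)=\sum_jc_jDK(\cdot,\xi_j)$, where the $\xi_j$ are $x$ and the nodes, and $\sum_j|c_j|\le C$. The squared norm of this vector is $\sum_jc_j(\Id-\Pi_T)\varphi_j(x)$, where $\varphi_j(y)=\ip{DK(\cdot,y)}{DK(\cdot,\xi_j)}_K$. Each $\varphi_j$ is a fixed linear combination of the functions $\partial^\alpha k(\cdot-\xi_j)$ with $|\alpha|\le2s$. Lemma~\ref{lem:radial} bounds the squared norm by $Ch^{2\nu}$, which is (S$_\nu$).

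Given anchors $t_1,\dots,t_n$, let $\zeta_1\ge\zeta_2\ge\dots$ be the eigenvalues of $\frac1n\sum_j\phi_{t_j}\otimes\phi_{t_j}$. The log-determinant defining $\Hc$ equals $\sum_j\log(1+\tau\zeta_j)$, and $\sum_j\zeta_j\le\kappa_f^2$. If every $\phi_t$ lies within $\eta$ of a subspace of dimension $m$, then $\sum_{j>m}\zeta_j\le\eta^2$ by Ky Fan's principle.

Under (S$_\nu$), cover the $\Kc_i$ by $O(h^{-d})$ cubes of side $h$, and take the span of the coefficients of all the $\pi_T$. This gives $\sum_{j>m}\zeta_j\le Cm^{-2\nu/d}$ for all $m\ge1$. By monotonicity, $\zeta_j\le Cj^{-1-2\nu/d}$. Hence
\[
\Hc(\tau)\le\int_0^\infty\log\big(1+C\tau y^{-1-2\nu/d}\big)\,dy=C'\tau^{d/(d+2\nu)} .
\]

After rescaling, the Gaussian kernel has the feature map $x\mapsto(e^{-\|x\|_2^2/2}x^\beta/\sqrt{\beta!})_{\beta\in\mathbb N^d}$, tensored with $W^{1/2}$. On a bounded set, the derivatives of order at most $s$ of coordinate $\beta$ are bounded by $C^{|\beta|+1}/\sqrt{\beta!}$. Keeping the coordinates with $|\beta|\le r$ gives $m=O(r^d)$ and $\eta^2\le\sum_{j>r}C^j/j!\le C'e^{-r}$. Thus $\Hc(\tau)\le Cr^d\log(1+\tau\kappa_f^2)+C\tau e^{-r}$. Take $r=\lceil\log(2+\tau)\rceil$. \qed

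\subsubsection{Proof of Proposition~\ref{prop:cert}}

Let $\Sigma_U$ and $\Sigma_\perp$ be the compressions of a shape $\Sigma$ to $U$ and $U^\perp$. Fischer's inequality $\det\Sigma\le\det\Sigma_U\det\Sigma_\perp$ gives $\Psi(\Sigma)\ge\Psi(\Sigma_U)+\Psi(\Sigma_\perp)\ge\Psi(\Sigma_U)$. The constraints involve only $\Sigma_U$. So we may take $\Sigma=S^2\oplus\Id$ with $S\succ0$ on $U$. The objective becomes
\[
\Lc(z)+\tfrac{\sigma^2}{2}\big(\tr S^2-\dim U-2\log\det S\big),
\]
extended by $\infty$ when $S\not\succ0$. It is lower semicontinuous and strongly convex in $(z,S)$. The constraints are continuous and convex, and they hold strictly at $(\hat z,c\,\Id)$ for small $c$. Hence there is a unique minimizer $(z,S)$. By the Lagrange multiplier theorem under Slater's condition, there are $\lambda_t\ge0$, satisfying complementary slackness, such that $(z,S)$ minimizes
\[
\Big[\Lc(z)-\sum_t\lambda_tg_t(z)\Big]+\Big[\tfrac{\sigma^2}{2}\big(\tr S^2-2\log\det S\big)+\sigma\sum_{t\in\Nc}\lambda_t\|Sa_t\|\Big].
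\]
(An anchor in both sets is treated as belonging to $\Nc$ only.) The two brackets are minimized separately. In the second, replace $S$ by $rS$ and differentiate at $r=1$. With complementary slackness, this gives
\[
\sum_t\lambda_tg_t(z)=\sigma\sum_{t\in\Nc}\lambda_t\|Sa_t\|=\sigma^2\tr(\Id-\Sigma).
\]
The first bracket then shows that, for every $z'$,
\begin{equation}\label{eq:dual}
\Lc(z')-\sum_t\lambda_tg_t(z')\ge\Lc(z)-\sigma^2\tr(\Id-\Sigma).
\end{equation}
Taking $z'=\hat z$ and using $\tr(\Id-\Sigma)\le m$ gives the bound on $\sum_t\lambda_t$. Taking for $z'$ the solution of the relaxation gives $\Lc(z)-v(\Ac\cup\Nc)\le\sigma^2\tr(\Id-\Sigma)$. We have $(1-\xi)^2\le2(\xi-1-\log\xi)$ on $(0,1]$, and at most $m$ eigenvalues of $\Sigma$ differ from $1$. The Cauchy--Schwarz inequality therefore yields $\tr(\Id-\Sigma)\le\sqrt{2m\Psi(\Sigma)}$.

For \eqref{eq:erm}, put $f^\lambda=\mu_f^{-1}\sum_t\lambda_t\phi_t$. Completing the square in the first bracket shows that $f$ minimizes $L(b,(D^0_nf(x_n))_n)+\frac{\mu_f}{2}\|f-f^\lambda\|_K^2$. Projecting $f-f^\lambda$ onto the span in \eqref{eq:rep} leaves the first term unchanged. It strictly decreases the second unless \eqref{eq:rep} holds. \qed

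\subsubsection{Proof of Proposition~\ref{prop:upper}}

The point $z=\bar z+\frac\delta\rho(\hat z-\bar z)$ satisfies $g_t(z)\ge\delta$ for all $t$, and $\Lc(z)\le\bar v+\Lambda\delta$. Take
\[
\Sigma=\Big(\Id+\frac{\sigma^2}{\delta^2}\sum_{t\in\Nc}a_t\otimes a_t\Big)^{-1}.
\]
For $t\in\Nc$ we have $\Sigma^{-1}\succcurlyeq\frac{\sigma^2}{\delta^2}a_t\otimes a_t$. Testing this on $\Sigma a_t$ gives $\sigma^2\ip{a_t}{\Sigma a_t}\le\delta^2$. So $(z,\Sigma)$ is admissible for \eqref{eq:bubble}. Finally $\Sigma\preccurlyeq\Id$, whence $\Psi(\Sigma)\le\log\det\Sigma^{-1}\le\Hc_\mu(n\sigma^2/\delta^2)$. \qed

\subsubsection{Proof of Proposition~\ref{prop:progress}}

Let $(z_0,\Sigma_0)$ and $(z_1,\Sigma_1)$ be the solutions before and after $t$ is added, with values $V_0$ and $V_1$. Put $z_*=(z_0+z_1)/2$ and $w=(z_1-z_0)/(2\sigma)$. We have $a_t\ne0$ because $g_t(z_0)<0<g_t(\hat z)$, and
\[
2\sigma\ip{a_t}{w}=g_t(z_1)-g_t(z_0)\ge\sigma\|\Sigma_1^{1/2}a_t\|.
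\]
Let $\Sigma_*$ be given by Lemma~\ref{lem:merge}. For $t'\in\Nc$, apply \eqref{eq:hull} with $a=a_{t'}$ and $y=g_{t'}(z_*)/\sigma$. Its hypotheses are the constraints at $z_0$ and $z_1$. The constraints indexed by $\Ac$ hold at $z_*$ by convexity. So $(z_*,\Sigma_*)$ is admissible for the program without $t$. By (A1),
\[
\Lc(z_*)\le\tfrac12\Lc(z_0)+\tfrac12\Lc(z_1)-\tfrac{\sigma^2}{2}\|w\|^2 .
\]
Adding $\sigma^2/2$ times \eqref{eq:merge} gives $V_0\le\frac12(V_0+V_1)-\frac{\sigma^2}{2}\log(9/8)$, as claimed. \qed

\subsubsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:rates}}

The point $\za$ is feasible by \eqref{eq:repair}. The two inequalities follow from (A1) and from $v(\Ac)\le\bar v$. The gap never increases. Put
\[
n^*(\Delta)=1+2250\,\Hc_\mu\big((1500\Lambda)^2/\Delta\big),
\]
which is non-increasing in $\Delta$. Call a round \emph{successful} if $\Delta'\le\Delta/2$.

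\medskip\noindent\textbf{Part 1: a round with $n\ge n^*(\Delta)$ is successful.} We have $\theta\le\rho$ and $n\sigma^2/\theta^2=(1500\Lambda)^2/\Delta$. Proposition~\ref{prop:upper} with $\delta=\theta$ gives, whenever $\#\Nc\le n$,
\begin{equation}\label{eq:ceiling}
V_\sigma(\Ac,\Nc)\le\bar v+\frac{\Delta}{500}+\frac{9\Delta}{2\cdot2250}=\bar v+\frac{2\Delta}{500}.
\end{equation}
At the start of the round, $V_\sigma(\Ac,\emptyset)=\Lc(\za)-\Delta\ge\bar v-\Delta$. If all $n$ calls returned an anchor, Proposition~\ref{prop:progress} would give
\[
V_\sigma(\Ac,\Nc)\ge\bar v-\Delta+9\Delta\log(9/8)>\bar v+\Delta/20,
\]
contradicting \eqref{eq:ceiling}. So some solution $(z,\Sigma)$ is accepted.

By \eqref{eq:repair}, $\bar v\le\Lc(z^+)\le\Lc(z)+\Delta/500$. Together with \eqref{eq:ceiling}, this gives $\sigma^2\Psi(\Sigma)\le6\Delta/500$. Proposition~\ref{prop:cert} now yields
\[
\Delta'\le\frac{\Delta}{500}+\sqrt{2n\sigma^2\cdot\sigma^2\Psi(\Sigma)}
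\le\Big(\frac1{500}+\sqrt{\frac{108}{500}}\Big)\Delta<\frac\Delta2 .
\]

\noindent\textbf{Part 2: counting the steps.} By Part 1, the budget is doubled only when $n<n^*(\Delta)$. By induction, $n\le2n^*(\Delta)$ at the start of every round. Consider the rounds that start with $\Delta>\eps$.

The budgets of the unsuccessful ones are distinct powers of two below $n^*(\eps)$. They sum to at most $2n^*(\eps)$.

There are at most $J$ successful ones. Number them $j=0,1,\dots$ backwards from the last. Round $j$ starts with $\Delta>2^j\eps$, so its budget is at most $2n^*(2^j\eps)$. Adding the two contributions gives \eqref{eq:main}.

The corollary follows by inserting \eqref{eq:Hmu} and Lemma~\ref{lem:H} into \eqref{eq:main}. In its parts 1 and 2 the main terms form a geometric series. \qed

\subsubsection{Proof of Theorem~\ref{thm:cover}}

Let $z=(f,b)$ be the point tested. We have $\theta>\eps/(500\Lambda)$. Since $n\sigma^2\le9\Delta_0$, Proposition~\ref{prop:cert} gives $\sum_t\lambda_t\le10\Lambda$. The vector $\sum_t\lambda_ta_t$ is a subgradient of $\Lc$ at $z$. By (A1), $z$ is therefore within $10\kappa\Lambda$ of the unconstrained minimizer of $\Lc$. In particular $\|f\|_K\le C$.

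\medskip\noindent\textbf{Part 1.} In the entries of $G_i(z,x)$, replace each feature map by its polynomial $\pi_T$. On a cube of side $h$ the error is at most $Ch^\nu\|f-f_{0,i}\|_K$. A uniform grid with $h=c\theta^{1/\nu}$ suffices.

\medskip\noindent\textbf{Part 2.} We subdivide adaptively, in the manner of \citet{BS67}. The left-hand side of \eqref{eq:rep} is bounded and lies in a fixed finite-dimensional space. Its coefficients in a basis chosen among the $D^0_nK(\cdot,x_n)$ are thus bounded. Consequently
\[
G_i(z,x)=\sum_jA_j\,\partial^{\alpha_j}k(x-y_j)-\mathbf D_if_{0,i}(x)+\diag(\Gamma_ib-b_{0,i}),
\]
where the sum is finite, $|\alpha_j|\le2s$, and the symmetric matrices $A_j$ satisfy $\sum_j\|A_j\|_{\mathrm{op}}\le C$.

Start from the unit lattice cubes that meet $\Kc_i$. On a dyadic subcube $T$ of side $h$, let $p_T=\Pi_TG_i(z,\cdot)$. By Lemma~\ref{lem:radial}, the error in \eqref{eq:model} is at most
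\[
e(T):=Ch^{2\nu}\sum_j\|A_j\|_{\mathrm{op}}\big(1+\dist(y_j,T)/h\big)^{2\nu-q}+Ch^q .
\]
Split a cube into its $2^d$ children whenever $e(T)>\theta/2$. Since $q-2\nu>d$, the sum of $e(T)$ over all the subcubes of side $h$ is at most $Ch^{2\nu}$. So at most $C\min\{h^{-d},h^{2\nu}/\theta\}$ cubes of side $h$ are split, and none when $h$ is small enough. The two terms of the minimum are equal at $h=\theta^{1/(d+2\nu)}$. Summing over dyadic $h$ gives $O(\theta^{-d/(d+2\nu)})$ splits. \qed

\subsubsection{Proof of Theorem~\ref{thm:lower}}

Write $K_x=K(\cdot,x)$. Choose a probability density $w$ and a non-zero function $\psi\ge0$, both in $\mathcal C_c^\infty((0,1)^d)$, with disjoint supports. Put $\bar f=\int K_x\,w(x)\,dx$ and $f_0=\bar f-\psi$. Then $f_0$ is smooth and $(\bar f,0)$ is feasible. Since $\ip{\varphi}{\bar f}_K=\int\varphi w$ and $\psi w=0$,
\begin{equation}\label{eq:excess}
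\Lc(f,b)-\Lc(\bar f,0)=\tfrac12\|f-\bar f\|_K^2+\tfrac12b^2+\int(f-f_0+b)\,w .
\end{equation}
All three terms are non-negative at feasible points, so $(\bar f,0)$ is the solution.

\medskip\noindent\textbf{Part 1.} We use the classical bump construction \citep[see][]{Novak88}. We have $\ip{\varphi}{\psi}_K=\int\varphi\,\omega$ for the Schwartz function $\omega=(1-\nabla^2)^{\nu+d/2}\psi$. Since $\int\psi\omega>0$, there is a cube $T_2\subset\{\psi>0\}$ on which $\omega\ge c$. Take also a cube $T_1$ on which $w\ge c$.

Divide each $T_j$ into $\lceil(2M)^{1/d}\rceil^d$ equal subcubes. At least half of them have no $y_m$ in their interior. Fix a non-zero, non-negative function in $\mathcal C_c^\infty((0,1)^d)$, and let $\varphi_j$ be the sum of its copies rescaled to those subcubes, with unchanged height. Then $c\le\int\varphi_j\le C$. For integers $r\ge0$ we have $\|\varphi_j\|_{H^r}\le CM^{r/d}$. By interpolation, $\|\varphi_j\|_K\le CM^{1/2+\nu/d}$.

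Now $|\ip{\varphi_1}{f_0}_K|=|\int\varphi_1(w-\omega)|\le C$ and $\ip{\varphi_2}{f_0}_K=-\int\varphi_2\omega\le-c$. So $\varphi=\varphi_1+\xi\varphi_2$ is orthogonal to $f_0$ for some $|\xi|\le C$. It vanishes near every $y_m$, so it is orthogonal to $f$. Therefore
\[
c\le\int\varphi_1w=\ip{\varphi}{\bar f-f}_K\le CM^{1/2+\nu/d}\,\|f-\bar f\|_K .
\]
The claim follows from \eqref{eq:excess}.

\medskip\noindent\textbf{Part 2.} The function $\psi$ is not a multiple of any $K_y-K_x$, because the functional it represents has a density. By the strict Cauchy--Schwarz inequality and compactness, there is $\vartheta\in(0,1)$ such that
\[
\ip{\psi}{K_y-K_x}_K\le\vartheta\|\psi\|_K\|K_y-K_x\|_K
\]
for $x\in\supp w$ and $y\in\supp\psi$. This also holds for all other $y$, since the left-hand side is then zero. As $f-f_0=\psi+(f-\bar f)$, every $x\in\mathbb B_m\cap\supp w$ satisfies
\begin{align*}
(f-f_0)(x)+b&\ge\eta_m\|f-f_0\|_K-\ip{f-f_0}{K_{\tilde x_m}-K_x}_K\\
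&\ge\eta_m\big[(1-\vartheta)\|\psi\|_K-2\|f-\bar f\|_K\big].
\end{align*}
The right-hand side of the first line is non-negative. Hence, if $\|f-\bar f\|_K\ge(1-\vartheta)\|\psi\|_K/4$, then \eqref{eq:excess} is at least a positive constant.

Otherwise $(f-f_0)(x)+b\ge c\eta_m$. The mixture formula in (R$_\nu$) gives $\eta_m\ge\|K_x-K_{\tilde x_m}\|_K\ge c\min\{1,\|x-\tilde x_m\|_2\}$. As $w$ is bounded, at least half of its mass lies at distance at least $cM^{-1/d}$ from all the centers. So the integral in \eqref{eq:excess} is at least $cM^{-1/d}$. \qed

\subsubsection{Proof of Theorem~\ref{thm:every}}

The upper bound follows from \eqref{eq:main} and \eqref{eq:Hmu}, using $\Hc(r\tau)\le r\Hc(\tau)$ for $r\ge1$ and $\Hc(\tau)\ge\log(1+\tau\kappa_f^2)$. For the lower bound we combine a count of sparse combinations, as in \citet{Vijaykumar22}, with the volume comparison of \citet[Lemma 2.1]{LS24}.

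The constraints of \eqref{eq:family} read $\ip{\phi_t}{f-f_0}_K+b\ge0$. Since $f_0\in\mathcal D$, they imply $\ip{f_0}{f-f_0}_K\ge-|b|$, and hence $\Lc(f,b)\ge\frac12\|f_0\|_K^2$. So the solution is $(f_0,0)$.

Let $M$ be the least integer such that each $f_0\in\mathcal D$ admits a set $\Ac$ with $\#\Ac\le M$ and $v(\Ac)\ge\bar v-\eps$. It is finite by the upper bound. Apply Proposition~\ref{prop:cert} with $\Nc=\emptyset$. The function solving the relaxation is $\sum_{t\in\Ac}\lambda_t\phi_t$, with $\lambda_t\ge0$ and $\sum_t\lambda_t\le\Lambda$. By strong convexity it lies within $\sqrt{2\eps}$ of $f_0$.

By H\"older continuity, the set of all $\phi_t$ has a $\sqrt\eps/(2\Lambda)$-net of size at most $\eps^{-C}$. The set $\{\lambda\in\R_+^M:\|\lambda\|_1\le\Lambda\}$ has a $\sqrt\eps/(2\kappa_f)$-net for $\|\cdot\|_1$ of size at most $\eps^{-CM}$. So $\mathcal D$ is covered by $N_\eps\le\eps^{-CM}$ balls of radius $3\sqrt\eps$.

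Let $X$ be the Gram matrix of any $j$ of the $\phi_t$. Together with $0$, they span a simplex in $\mathcal D$ of $j$-dimensional volume $\sqrt{\det X}/j!$. A ball of radius $r$ in $\R^j$ has volume at most $(2\pi er^2/j)^{j/2}$. Thus
\[
\det X\le(j!)^2N_\eps^2\,(18\pi e\,\eps/j)^j\le j!\,N_\eps^2\,(200\eps)^j .
\]
Let $Y$ be the Gram matrix of any $n$ of the $\phi_t$, and let $\tau=1/(400\eps)$. Expanding in principal minors gives
\[
\det\Big(\Id+\frac\tau nY\Big)\le\sum_{j=0}^n\binom nj\Big(\frac\tau n\Big)^jj!\,N_\eps^2\,(200\eps)^j\le2N_\eps^2 .
\]
Hence $\Hc(1/\eps)\le400\,\Hc(\tau)\le C(M+1)\log(1/\eps)$. \qed

\begin{thebibliography}{99}\small

\bibitem[Aubin-Frankowski and Rudi(2023)]{AR23}
P.-C. Aubin-Frankowski and A. Rudi. Approximation of optimization problems with constraints through kernel sum-of-squares. arXiv:2301.06339, 2023.

\bibitem[Aubin-Frankowski and Szab\'o(2022)]{AS22}
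P.-C. Aubin-Frankowski and Z. Szab\'o. Handling hard affine SDP shape constraints in RKHSs. \emph{Journal of Machine Learning Research}, 23, 2022. arXiv:2101.01519.

\bibitem[Basu et~al.(2006)]{BPR06}
S. Basu, R. Pollack, and M.-F. Roy. \emph{Algorithms in Real Algebraic Geometry}. Springer, second edition, 2006.

\bibitem[Birman and Solomyak(1967)]{BS67}
M. Sh. Birman and M. Z. Solomyak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. \emph{Matematicheskii Sbornik}, 73, 1967.

\bibitem[Blankenship and Falk(1976)]{BF76}
J. W. Blankenship and J. E. Falk. Infinitely constrained optimization problems. \emph{Journal of Optimization Theory and Applications}, 19, 1976.

\bibitem[Crammer et~al.(2008)]{CDP08}
K. Crammer, M. Dredze, and F. Pereira. Exact convex confidence-weighted learning. In \emph{Advances in Neural Information Processing Systems}, 2008.

\bibitem[Grammont et~al.(2024)]{Grammont24}
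L. Grammont, F. Bachoc, and A. F. L\'opez-Lopera. Error bounds for a kernel-based constrained optimal smoothing approximation. arXiv:2407.09040, 2024.

\bibitem[Haasdonk et~al.(2026)]{Haasdonk26}
B. Haasdonk, G. Santin, T. Wenzel, and D. Winkle. Refined rates of convergence for target-data dependent greedy generalized interpolation with Sobolev kernels. arXiv:2601.20407, 2026.

\bibitem[Li and Siegel(2024)]{LS24}
Y. Li and J. W. Siegel. Entropy-based convergence rates of greedy algorithms. \emph{Mathematical Models and Methods in Applied Sciences}, 2024. arXiv:2304.13332.

\bibitem[Muzellec et~al.(2022)]{Muzellec22}
B. Muzellec, F. Bach, and A. Rudi. Learning PSD-valued functions using kernel sums-of-squares. arXiv:2111.11306, 2022.

\bibitem[Novak(1988)]{Novak88}
E. Novak. \emph{Deterministic and Stochastic Error Bounds in Numerical Analysis}. Springer, 1988.

\bibitem[Oustry and Cerulli(2025)]{OC25}
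A. Oustry and M. Cerulli. Convex semi-infinite programming algorithms with inexact separation oracles. \emph{Optimization Letters}, 19(3):437--462, 2025.

\bibitem[Rudi et~al.(2024)]{Rudi24}
A. Rudi, U. Marteau-Ferey, and F. Bach. Finding global minima via kernel approximations. \emph{Mathematical Programming}, 2024. doi:10.1007/s10107-024-02081-4.

\bibitem[Siegel and Xu(2022)]{SX22}
J. W. Siegel and J. Xu. Optimal convergence rates for the orthogonal greedy algorithm. \emph{IEEE Transactions on Information Theory}, 68, 2022. arXiv:2106.15000.

\bibitem[Srinivas et~al.(2010)]{Srinivas10}
N. Srinivas, A. Krause, S. Kakade, and M. Seeger. Gaussian process optimization in the bandit setting: no regret and experimental design. In \emph{International Conference on Machine Learning}, 2010.

\bibitem[Tarasov et~al.(1988)]{TKE88}
S. P. Tarasov, L. G. Khachiyan, and I. I. Erlikh. The method of inscribed ellipsoids. \emph{Soviet Mathematics Doklady}, 37, 1988.

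\bibitem[Vakili et~al.(2021)]{Vakili21}
S. Vakili, K. Khezeli, and V. Picheny. On information gain and regret bounds in Gaussian process bandits. In \emph{International Conference on Artificial Intelligence and Statistics}, 2021.

\bibitem[Vijaykumar(2022)]{Vijaykumar22}
S. Vijaykumar. Frank Wolfe meets metric entropy. arXiv:2205.08634, 2022.

\bibitem[Wenzel et~al.(2023)]{Wenzel23}
T. Wenzel, G. Santin, and B. Haasdonk. Analysis of target data-dependent greedy kernel algorithms: convergence rates for $f$-, $f\cdot P$- and $f/P$-greedy. \emph{Constructive Approximation}, 57, 2023.

\end{thebibliography}
\end{document}
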